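# Compressive Sensing with a Stored Low Precision Matrix: Lower Bounds and Optimal Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rounding an $M\times N$ measurement matrix to $b$ bits per entry speeds up sparse recovery, at the price of an error floor that Gürel et al. bound by a multiple of $2^{-b}$. We determine how low the floor can be when the matrix may be encoded in any way and the stored bits must serve every $s$-sparse signal and every noise vector. The answer depends on the factor $C$ by which the decoder may amplify noise. When $s\to\infty$, $s\log(N/s)\ll M\ll N$ and $b\gg\log\log(N/s)$, the best floor for matrices with the restricted isometry property is
$$\sqrt{s/M}\;\,2^{-(1+o(1))\,C^2b}.$$
For Gaussian matrices, we also show that the threshold for a vanishing floor is $\frac12\log_2\frac{C^2}{C^2-1}$ bits per entry. The main lower bound cannot be obtained by adding up the costs of single columns. One unknown column costs $O(\sqrt{Ms\log(N/s)})$ bits per digit of accuracy, whereas four cost $\Omega(M)$. Our proof couples four columns through a Radon-type transform on the three-dimensional sphere.

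## I. Introduction

A sparse recovery solver that works with a large dense matrix spends much of its time moving that matrix out of memory. Gürel et al. [1] reduce this cost by running normalized Iterative Hard Thresholding on stochastically rounded data. Their algorithm, QIHT, has an error bound with two main terms: a multiple of the noise, and a floor that halves with each additional bit per entry.

Rounding is only one way to spend those bits. This paper asks how much any stored representation of the matrix can improve on it. We find that the two error terms trade against each other at a definite rate (Table I).

**Table I.** Error floor with $b$ bits per entry. The first two rows refer to stochastic rounding of entries of size $O(M^{-1/2})$.

| | Stored data | Guarantee | Floor | Lower bound |
|---|---|---|---|---|
| Herman et al. [2], [3] | one rounding | all signals and noise | $O(2^{-b})$ | no |
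| Gürel et al. [1] | two roundings per iteration | in expectation | $O(2^{-b})$ | no |
| **This work** | arbitrary | all signals and noise | $\sqrt{s/M}\,2^{-(1+o(1))C^2b}$ | yes |

*Summary of technical contributions.* Our main result bounds the measure of any set of matrices that share a stable decoder (Theorem 2). We construct a representation that matches this bound, including its leading constant (Theorem 3 and Corollary 1). We then locate the rate at which a vanishing floor first becomes possible (Theorem 4). Finally, we show that an isolated column is much cheaper to store than the lower bound would suggest (Theorem 5).

*Notation.* All vectors and matrices are real. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\nabla F$ for a Jacobian matrix. The set of $s$-sparse vectors in $\mathbb R^N$ is $\Sigma_s$. Throughout, $2s\le M\le N$ and
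$$m=s\ln(\mathrm eN/s),\qquad |W|=\max\{\|Wv\|:\ v\in\Sigma_{2s},\ \|v\|\le1\}.$$

### A. Background and Problem Definition

We observe $y=\Phi x+e$, where $x$ is sparse and $e$ is noise. As in [1], the matrix satisfies the non-symmetric Restricted Isometry Property (RIP). After rescaling, this reads
$$\|v\|\le\|\Phi v\|\le\beta\|v\|\qquad(v\in\Sigma_{2s}).$$
Let $\mathcal R(\beta)$ be the set of such $M\times N$ matrices.

*Our setting.* A decoder is an arbitrary map $D:\mathbb R^M\to\mathbb R^N$. It is **$(C,\epsilon)$-stable** for $\Phi$ if
$$\|D(\Phi x+e)-x\|\le C\|e\|+\epsilon\|x\|\qquad\text{for all }x\in\Sigma_s,\ e\in\mathbb R^M.\tag{1}$$
We call $\epsilon$ the floor. Since $e$ is arbitrary, it can absorb the rounding error of $y$ and the tail of an approximately sparse signal.

A **$B$-bit representation** of a family of matrices is a list of at most $2^B$ decoders that contains a $(C,\epsilon)$-stable one for each member. Any scheme that stores $B$ bits about $\Phi$ and decodes from those bits and $y$ has this form. Let $b^*(C,\epsilon)$ be the least value of $B/(MN)$ for the family $\mathcal R(\beta)$.

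### B. Related Work

Herman and Strohmer [2] and Herman and Needell [3] prove guarantees of type (1) when the decoder uses a perturbed matrix. Random perturbations are studied in [4] and [5], where a statistical gain of order $\sqrt{s\log N/M}$ appears for a fixed signal. In these works the form of the perturbation is prescribed. We know of no earlier lower bound for (1) that holds for all representations and has the right dependence on $M$ and $C$.

The closest result on arbitrary encodings is that of Alon and Klartag [6], who determine up to constants the number of bits needed to store approximate inner products. Lemma 3 adapts their packing arguments. Their lower bound fixes half of the vectors and charges for each remaining vector separately. Theorem 5 shows that this strategy falls short here.

Several other ideas are borrowed:

- Kirszbraun's theorem is used to build decoders in [7] and [8].
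- The loss of robustness under projection is the noise folding effect [9].
- The transform in Lemma 2 is known [10], [11]. Its use here was suggested by the differentiability of Lipschitz functions along families of curves [12].
- The lower bound in Theorem 4 resembles the isoperimetric argument of [13].
- Theorem 5 uses random ball partitions [14], in the spirit of spherical cubes [15].

## II. Background: Recovery from a Rounded Matrix

### A. The Algorithm

QIHT takes data with entries in $[-1,1]$ and iterates
$$x^{[n+1]}=H_s\big(x^{[n]}+\mu^{[n]}\hat\Phi_1^T(\hat y-\hat\Phi_2x^{[n]})\big).$$
Here $H_s$ keeps the $s$ largest entries and $\mu^{[n]}$ is a step size. The matrices $\hat\Phi_1,\hat\Phi_2$ are fresh $b$-bit roundings of $\Phi$, and $\hat y$ is a $b_y$-bit rounding of $y$.

### B. Recovery Guarantees

We quote the following bound for comparison only.

**Theorem 1** ([1, Theorem 4], sparse case). *Suppose that $\Phi$ and its roundings satisfy the RIP conditions of [1], with upper constants $\beta_{2s}$ and $\hat\beta_{2s}$. For $x\in\Sigma_s$,*
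$$\mathbb E\|x^{[n]}-x\|\le2^{-n}\|x\|+\frac{9\|e\|}{\min(\beta_{2s},\hat\beta_{2s})}+\frac{9\sqrt M}{\hat\beta_{2s}}\big(2^{-b}\|x\|+2^{-b_y}\big).$$

Those conditions force $\hat\beta_{2s}=O(\sqrt M)$. In our normalization, the bound therefore has noise amplification about $9$ and a floor of order at least $2^{-b}$.

## III. Optimal Low Precision Representations

### A. The Representation

The encoder stores three objects:

1. An approximate projection $P$ onto slightly more than $M/C^2$ dimensions. This uses up the permitted noise amplification.
2. A coarse approximation $W_0$ of $W=P\Phi$.
3. A fine approximation of the numbers $\langle W_0v,Wx\rangle$ for sparse $v$ and $x$.

Only the third object depends on $\epsilon$. The decoder is a Lipschitz map that approximately inverts every matrix consistent with the stored data.

### B. Main Results

*Lower bound.* We allow part of the matrix to be known to the decoder.

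**Theorem 2.** *Let $\Phi=[\Psi,G]$, where $\Psi$ is a fixed $M\times n_0$ matrix with $\|\Psi\|\le\psi$, and $G$ is $M\times n$ with independent $\mathcal N(0,1/M)$ entries. Let $r\ge4$ and $1\le k\le n_0$ be integers with $r+k\le s$. For $\epsilon>0$ and $0<\eta\le1$, put*
$$\delta=\frac{3\epsilon}{\sqrt\eta},\qquad d=\frac{(1-\delta)^2\,n_0}{(1+\eta)\,C^2\psi^2},$$
*and assume $\delta<1$. Then any fixed decoder is $(C,\epsilon)$-stable for $\Phi$ with probability at most $2^{-B_0}$, where*
$$B_0=(r-3)\Big\lfloor\frac nr\Big\rfloor\,d\,\log_2\!\Big(\frac{Cd}{8M\delta}\sqrt{\frac kM}\Big).$$

*Proof.* See Appendix B. ∎

A representation that succeeds with probability $1/2$ thus needs $B\ge B_0-1$ bits. By averaging, this remains true if the encoder and decoder share free random bits. For $\Psi=I_M$ and small $\delta,\eta$, we have $d\approx M/C^2$.

The proof first replaces the decoder by a Lipschitz map. It then averages a Jacobian derived from this map over a sphere spanned by three columns, in a randomly rotated basis. The resulting matrix has at least about $d$ substantial singular values and nearly annihilates a fourth column. Three columns therefore impose about $d$ accurate linear constraints on the next one.

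*Upper bound.* The representation of Section III-A works for every RIP matrix.

**Theorem 3.** *For $C>1$, $\beta>1$ and $\eta>0$ there is a constant $K$ such that, whenever $M\ge Km$ and $0<\epsilon\le1$,*
$$b^*(C,\epsilon)\le\frac{1+\eta}{C^2}\log_2\!\Big(K\Big(1+\frac{\sqrt{m/M}}{\epsilon}\Big)\Big).$$

*Proof.* See Appendix C. ∎

**Corollary 1.** *Fix $C>1$ and $\beta>1$. Let $s\to\infty$, $m/M\to0$ and $M/N\to0$. Uniformly in $0<\epsilon\le\sqrt{s/M}$,*
$$b^*(C,\epsilon)=\frac{1+o(1)}{C^2}\log_2\frac{\sqrt{s/M}}{\epsilon}+O\big(\log\log(N/s)\big).$$
*If $s\to\infty$ is replaced by $s\ge5$, the upper bound is unchanged and the leading term of the lower bound loses a factor of at most $4$.*

*Proof.* See Appendix D. ∎

*The least useful precision.* Above the scale $\sqrt{m/M}$, the cost no longer grows with the accuracy.

**Theorem 4.** *Fix $C>1$ and $\beta>1$. If $\epsilon\to0$ and $\epsilon\sqrt{M/m}\to\infty$, then*
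$$\frac12\log_2\Big(1+\frac1{C^2-1}\Big)-o(1)\le b^*(C,\epsilon)\le\frac12\log_2\Big(1+\frac{\beta^2}{C^2-1}\Big)+o(1).$$
*For a matrix with independent $\mathcal N(0,1/M)$ entries and success probability tending to one, the threshold is exactly $\frac12\log_2\frac{C^2}{C^2-1}$ bits per entry.*

*Proof.* See Appendix E. ∎

### C. Comparison with QIHT: Discussion and Limitations

*Size of the improvement.* The floor $2^{-b}$ can be lowered in two ways. It can be multiplied by about $\sqrt{s/M}$, and its exponent can be multiplied by $C^2$. At $C=9$, each additional bit per entry can asymptotically buy 81 binary digits of accuracy, and no more. As $C\downarrow1$, the optimal rate tends to one digit per bit, which is the rate of rounding.

*Uniform and expected guarantees.* Theorem 1 concerns a signal and noise fixed before the rounding. Our lower bounds concern one stored description that serves all inputs, and they do not apply to that weaker requirement. For noise independent of the stored data, a random sketch with $O(m)$ rows already suffices [16].

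*The matrices.* Unbounded entries are inessential. The uniform density on $[-\sqrt{3/M},\sqrt{3/M}]$ is at most four times the $\mathcal N(0,1/M)$ density, so Theorem 2 holds for such entries with $B_0-2Mn$ in place of $B_0$. Structured families, such as partial Fourier matrices, can have much shorter descriptions.

*What is not settled.* The constructions are not computationally efficient. The bounds in Corollary 1 differ by an additive $O(\log\log(N/s))$ bits per entry. We do not determine the leading constant for bounded $s$, and Theorem 2 requires $s\ge5$.

## IV. An Example: One Unknown Column and Four

A natural approach to Theorem 2 is to reveal all columns but one, bound the cost of that column, and multiply by $N$. The following construction shows that this cannot give the right order.

**Theorem 5.** *Fix $C>1$ and $\beta>1$. For every $M\times(N-1)$ matrix $\Psi$ and $0<\epsilon\le1$, the matrices $[\Psi,g]\in\mathcal R(\beta)$ have a representation with*
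$$O\big(M+\sqrt{Mm}\,\log(2/\epsilon)\big)$$
*bits. The implied constant depends only on $C$ and $\beta$.*

*Proof.* See Appendix F. ∎

Now reveal all but four columns of a Gaussian matrix, with $s\ge5$ and $m\ll M\ll N$. Theorem 2 with $n=r=4$ and $k=s-4$ shows that $\Omega(M\log(1/\epsilon))$ bits are needed when $\epsilon\le1/M$. Per digit of accuracy, four columns thus cost $\Omega(\sqrt{M/m})$ times as much as one.

## V. Conclusion

For uniform sparse recovery, each binary digit of accuracy costs asymptotically $MN/C^2$ stored bits. This describes how far the floor of a rounded matrix can be lowered, and how much robustness must be given up in return. It remains open whether an iterative solver as fast as QIHT can attain the optimal constant.

## Appendix

### A. Preliminaries

We use $\binom Ns\le\mathrm e^m$, $\binom N{2s}\le\mathrm e^{2m}$, and the following standard facts.

**(F1)** A Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant (Kirszbraun [17]).

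**(F2)** If $Z$ is a $p\times q$ standard Gaussian matrix with $p\ge q$, each of the bounds $\|Z\|\le\sqrt p+\sqrt q+u$ and $\sigma_{\min}(Z)\ge\sqrt p-\sqrt q-u$ fails with probability at most $\mathrm e^{-u^2/2}$ [18].

**(F3)** For $\theta\le\beta$, a subset of a ball of radius $\beta$ in a $p$-dimensional normed space contains a $\theta$-net of size at most $(3\beta/\theta)^p$.

**(F4)** For $0<\theta<1$ there is $K_\theta$ such that, if $K_\theta m\le q\le M$, every $\Phi$ admits a $q\times M$ matrix $P_0$ with orthonormal rows and $\|P_0w\|\ge(1-\theta)\sqrt{q/M}\,\|w\|$ on $\Phi\Sigma_{2s}$. This is the random projection argument of [19].

**(F5)** On $S^{p-1}$, a $1$-Lipschitz function has variance at most $1/(p-1)$. The points at angle at least $\arcsin u$ from a set of measure at least $1/2$ have measure at most $(1-u^2)^{(p-1)/2}$. These follow from the Poincaré and Lévy inequalities [20] and the usual bound on caps.

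*Passing to Gaussian matrices.* Suppose $m/M\to0$ and $\Phi$ has independent $\mathcal N(0,1/M)$ entries. By (F2) and a union bound, there is $\zeta\to0$ such that, with probability $1-o(1)$,
$$(1-\zeta)\|v\|\le\|\Phi v\|\le(1+\zeta)\|v\|\qquad(v\in\Sigma_{2s}).\tag{2}$$
For large $M$, this implies $\Phi/(1-\zeta)\in\mathcal R(\beta)$. Rescaling the inputs of a representation of $\mathcal R(\beta)$ therefore gives a list of the same size that contains a $(C/(1-\zeta),\epsilon)$-stable decoder for every $\Phi$ satisfying (2).

Call a family $\mathcal A$ of matrices **$(C,\epsilon)$-compatible** if
$$\|x-x'\|\le C\|\Phi x-\Phi'x'\|+\epsilon(\|x\|+\|x'\|)$$
for all $\Phi,\Phi'\in\mathcal A$ and $x,x'\in\Sigma_s$. Matrices that share a $(C,\epsilon)$-stable decoder are compatible: apply (1) for both matrices to the observation $y=\Phi x$.

**Lemma 1.** *Let $\mathcal A$ be $(C,\epsilon)$-compatible and $0<\eta\le1$. There is a map $F$ with Lipschitz constant $L=C\sqrt{1+\eta}$ such that*
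$$\|F(\Phi x)-x\|\le2\epsilon\|x\|/\sqrt\eta\qquad(\Phi\in\mathcal A,\ x\in\Sigma_s).$$
*In particular, $F$ is $(L,2\epsilon/\sqrt\eta)$-stable for every member of $\mathcal A$.*

*Proof.* Let $I=\mathcal A\times\Sigma_s$, let $(u_i)$ be the standard basis of $\ell_2(I)$, and put $\tau=2\epsilon/(L\sqrt\eta)$. For $i=(\Phi,x)$, set $p_i=(\Phi x,\tau\|x\|u_i)$. If $i\ne i'$, compatibility gives
$$\begin{aligned}\|x-x'\|^2&\le(1+\eta)C^2\|\Phi x-\Phi'x'\|^2+2(1+\eta^{-1})\epsilon^2(\|x\|^2+\|x'\|^2)\\&\le L^2\|p_i-p_{i'}\|^2.\end{aligned}$$
Extend $p_i\mapsto x$ by (F1) to a map $\tilde F$, and set $F(y)=\tilde F(y,0)$. Then $\|F(\Phi x)-x\|\le L\tau\|x\|$. ∎

**Lemma 2.** *For smooth $h:\mathbb R^4\to\mathbb R^p$ and $\omega\in S^3$, let $\mathcal Th(\omega)$ be the average of $\nabla h(\xi)\,\omega$ over $\xi\in S^3\cap\omega^\perp$. For uniform $\omega$,*
$$\mathbb E\|\mathcal Th(\omega)\|^2\le\mathbb E\|h(\omega)\|^2.$$

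*Proof.* We may take $p=1$. The value $\mathcal Th(\omega)$ is minus the derivative, at $\varphi=\pi/2$, of the mean of $h$ over the points of $S^3$ at angle $\varphi$ from $\omega$. For a spherical harmonic of degree $\ell$, the Funk–Hecke formula [21] gives this mean as
$$\frac{\sin((\ell+1)\varphi)}{(\ell+1)\sin\varphi}\,h(\omega).$$
Hence $\mathcal T$ multiplies that harmonic by $\sin(\ell\pi/2)\in\{0,\pm1\}$. Orthogonality proves the claim for polynomials. These are dense in $C^1$ on the closed unit ball, so the claim follows for $h$. ∎

**Lemma 3.** *Let $C>1$, $\beta_0\ge1$ and $0<\theta,\epsilon\le1$. Let $W_0$ be a $q\times N$ matrix with $\|v\|/C\le\|W_0v\|\le\beta_0\|v\|$ on $\Sigma_{2s}$. The matrices $W$ with $|W|\le\beta_0$ and*
$$\langle W_0v,Wv\rangle\ge(1/C+\theta)\|W_0v\|\|v\|\qquad(v\in\Sigma_{2s})\tag{3}$$
*have a representation by $(C,\epsilon)$-stable decoders with at most*
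$$\min\Big\{qN\log_2\Big(K\Big(1+\frac{\sqrt{m/q}}\epsilon\Big)\Big),\ \frac{KNm}{\epsilon^2}\Big\}$$
*bits, where $K=K(C,\beta_0,\theta)$.*

*Proof.* Let $|\Delta|_*$ be the maximum of $\langle W_0v,\Delta x\rangle$ over unit vectors $v\in\Sigma_{2s}$ and $x\in\Sigma_s$. This is a seminorm. Put $\rho=\epsilon\sqrt\theta/(4C^2)$.

Suppose $W,W'$ belong to the family and $|W-W'|_*\le2\rho$. For $x,x'\in\Sigma_s$ with $v=x-x'\ne0$,
$$\|Wx-W'x'\|\ge\frac{\langle W_0v,\,Wv+(W-W')x'\rangle}{\|W_0v\|}\ge(1/C+\theta)\|v\|-2C\rho\|x'\|.$$
The members of the family in any $\rho$-ball of $|\cdot|_*$ are thus $(C/(1+\theta),2C^2\rho)$-compatible. By Lemma 1 with $\eta=\theta$, they share a $(C,\epsilon)$-stable decoder. It suffices to bound the size $Q$ of a subfamily $\{W_i\}$ with pairwise distances greater than $\rho$.

Let $Z$ be a standard Gaussian $q\times N$ matrix. For each pair of supports, the maximum defining $|Z|_*$ is at most $\beta_0$ times the norm of a standard Gaussian $2s\times s$ matrix. There are at most $\mathrm e^{3m}$ pairs. By (F2) with $u=\sqrt{6m+4}$ and Markov's inequality, the symmetric set
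$$\mathcal B=\{Z:\ |Z|_*\le6\beta_0\sqrt m,\ \|Z\|_F\le2\sqrt{qN}\}$$
has Gaussian measure at least $1-\mathrm e^{-2}-1/4>1/2$.

For $\tau=12\beta_0\sqrt m/\rho$, the sets $\tau W_i+\mathcal B$ are disjoint. Also $\|W_i\|_F\le\beta_0\sqrt N$. By symmetry of $\mathcal B$, each translate has Gaussian measure at least $\frac12\exp(-\tau^2\beta_0^2N/2)$. This gives the second bound.

Each translate also has volume at least $\frac12(2\pi)^{qN/2}$ and lies in the Frobenius ball of radius $\tau\beta_0\sqrt N+2\sqrt{qN}$. The unit ball of $\mathbb R^p$ has volume at most $(2\pi\mathrm e/p)^{p/2}$. Hence $Q\le2\big(\sqrt{\mathrm e}\,(2+\tau\beta_0/\sqrt q)\big)^{qN}$, which gives the first bound. ∎

### B. Proof of Theorem 2

Let $\mathcal K$ be the set of $G$ for which the decoder is stable. It is closed, as one sees by writing (1) with $e=y-\Phi x$. We may assume it is nonempty.

Apply Lemma 1 and convolve the resulting map with a sufficiently narrow smooth kernel. Since $2\sqrt2<3$, we obtain a smooth map $F$ with Lipschitz constant $L=C\sqrt{1+\eta}$ such that
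$$\|F(\Psi v+Gx)-(v,x)\|\le\delta\tag{4}$$
whenever $G\in\mathcal K$, $v$ is $k$-sparse, $x$ is $r$-sparse, and $\|v\|,\|x\|\le1$.

**(a) A map with small values and a large Jacobian.** Choose a uniform $k$-subset $S$ of $\{1,\dots,n_0\}$, and then a uniform $v$ in the unit ball of $\mathbb R^S$. Let $P_S:\mathbb R^N\to\mathbb R^{n_0}$ keep the coordinates in $S$ and set the others to zero. Define
$$f(z)=\frac{n_0}k\,\mathbb E\big[P_SF(z+\Psi v)\big].$$
If a random vector or matrix $Y$ vanishes outside the rows in $S$, then Cauchy–Schwarz in each row gives
$$\|\mathbb EY\|_F^2\le\frac k{n_0}\,\mathbb E\|Y\|_F^2.\tag{5}$$

Let $z=Gx$, where $G\in\mathcal K$ and $x$ is an $r$-sparse unit vector. Apply (5) to $Y=P_SF(z+\Psi v)-v$. Since $\mathbb Ev=0$, (4) gives
$$\|f(z)\|^2\le n_0\delta^2/k.\tag{6}$$
Next apply (5) to $Y=P_S\nabla F(z+\Psi v)$, which has $\|Y\|_F^2\le kL^2$. This gives $\|\nabla f(z)\|_F^2\le n_0L^2$.

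For fixed $S$, the trace of $P_S\nabla F(z+\Psi v)\Psi$ is the divergence of the field $\chi(v)=P_SF(z+\Psi v)$ on $\mathbb R^S$. By the divergence theorem, its mean over the unit ball is $k$ times the mean of $\langle\chi(v),v\rangle$ over the unit sphere. By (4), this is at least $k(1-\delta)$.

We have shown that $A=\nabla f(z)$ satisfies
$$\|A\|_F^2\le n_0L^2,\qquad\operatorname{tr}(A\Psi)\ge n_0(1-\delta).\tag{7}$$
Call an $n_0\times M$ matrix *admissible* if it satisfies (7). The admissible matrices form a convex set.

**(b) An admissible matrix is rarely small on a Gaussian vector.** Let $A$ be admissible, and let $\sigma_1,\dots,\sigma_M$ be the square roots of the eigenvalues of $A^TA$. Put
$$a=\frac{n_0(1-\delta)}{M\psi},\qquad\lambda=\frac{dk}{n_0\delta^2},\qquad t=a\sqrt{\frac\lambda M}=\frac{Ld}{M\delta}\sqrt{\frac kM}.$$
By (7), $\sum\sigma_i\ge Ma$ and $\sum\sigma_i^2\le n_0L^2=M^2a^2/d$.

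For $0<u<1$, the $\sigma_i$ exceeding $ua$ have sum at least $(1-u)Ma$. By Cauchy–Schwarz, there are at least $(1-u)^2d$ of them. If $t\ge1$, it follows that
$$\frac12\ln\det\Big(I+\frac\lambda MA^TA\Big)\ge\sum_i\ln^+\frac{t\sigma_i}a\ge d\int_{1/t}^1\frac{(1-u)^2}u\,du\ge d\Big(\ln t-\frac32\Big).$$
For $t<1$, the inequality between the two ends is trivial. So for $g\sim\mathcal N(0,I/M)$,
$$\mathbb E\exp\Big(-\frac\lambda2\|Ag\|^2\Big)=\det\Big(I+\frac\lambda MA^TA\Big)^{-1/2}\le\mathrm e^{-d(\ln t-3/2)}.\tag{8}$$

**(c) Three columns constrain the fourth.** Let $U$ be a random block diagonal orthogonal $n\times n$ matrix, independent of $G$. It has $\lfloor n/r\rfloor$ Haar distributed blocks of size $r$ and is the identity on the remaining coordinates. Write $u_j$ for its columns and $g_j=Gu_j$.

Let $J$ consist of the indices in positions $4,\dots,r$ of each block, so that $|J|=(r-3)\lfloor n/r\rfloor$. For $j\in J$, define
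$$A_j=\operatorname*{avg}_{\xi\in S^2}\ \nabla f(\xi_1g_{j-1}+\xi_2g_{j-2}+\xi_3g_{j-3}).$$

Fix $G\in\mathcal K$. Each argument of $\nabla f$ here equals $Gx$ for an $r$-sparse unit vector $x$. By (a), $A_j$ is admissible.

Now condition on the four-dimensional space $V=\operatorname{span}(u_{j-3},\dots,u_j)$. The vector $u_j$ is uniform on its unit sphere, and the other three vectors span $V\cap u_j^\perp$. For the map $h(x)=f(Gx)$ on $V$, the chain rule gives $A_jg_j=\mathcal Th(u_j)$. Lemma 2 and (6) yield
$$\mathbb E_U\|A_jg_j\|^2\le n_0\delta^2/k=d/\lambda.\tag{9}$$

**(d) Combining the constraints.** Define
$$\Omega(G,U)=\prod_{j\in J}\mathbf 1\{A_j\text{ admissible}\}\exp\Big(-\frac\lambda2\|A_jg_j\|^2\Big).$$
For $G\in\mathcal K$, Jensen's inequality and (9) give $\mathbb E_U\Omega\ge\mathrm e^{-|J|d/2}$.

For fixed $U$ and Gaussian $G$, the vectors $g_j$ are independent $\mathcal N(0,I/M)$, and $A_j$ depends only on earlier ones. Integrating them in decreasing order of $j$ and applying (8) gives $\mathbb E_G\Omega\le\mathrm e^{-|J|d(\ln t-3/2)}$. By Fubini's theorem,
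$$\mathbb P(G\in\mathcal K)\le\mathrm e^{-|J|d(\ln t-2)}.$$
Since $L\ge C$ and $\mathrm e^2<8$, this is at most $2^{-B_0}$. ∎

### C. Proof of Theorem 3

Choose $\theta>0$ so small that, for all large $M$, the integer $q=\lceil(1/C+5\theta)^2M\rceil$ is at most both $M$ and $(1+\eta)M/C^2$. By (F3), fix two $\theta$-nets:

- a net of the $q\times M$ matrices with $\|P\|\le1$, in the operator norm;
- a net of the $q\times N$ matrices with $|W|\le\beta$, in the norm $|\cdot|$.

Since $M\le N$, there are at most $(9\beta/\theta^2)^{qN}$ pairs of net points.

Let $\Phi\in\mathcal R(\beta)$. For $K$ large enough, (F4) provides $P_0$ with $\|P_0w\|\ge(1/C+4\theta)\|w\|$ on $\Phi\Sigma_{2s}$. Let $P$ be a net point within $\theta$ of $P_0$. Then $W=P\Phi$ satisfies $|W|\le\beta$ and $\|Wv\|\ge(1/C+3\theta)\|v\|$ on $\Sigma_{2s}$.

Let $W_0$ be a net point within $\theta$ of $W$. For $v\in\Sigma_{2s}$,
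$$\|W_0v\|\ge(1/C+2\theta)\|v\|,\qquad\langle W_0v,Wv\rangle\ge\|W_0v\|\big(\|W_0v\|-\theta\|v\|\big).$$
Thus (3) holds. Store $P$, $W_0$, and the index of a decoder $D$ for $W$ from Lemma 3. Since $\|P\|\le1$, the map $y\mapsto D(Py)$ is $(C,\epsilon)$-stable for $\Phi$. Adding the bit counts and using $M/C^2\le q\le(1+\eta)M/C^2$ proves the theorem. ∎

### D. Proof of Corollary 1

Fix $0<\eta\le1$. Since $m/s=\ln(\mathrm eN/s)$, Theorem 3 gives the upper bound with leading factor $(1+\eta)/C^2$.

For the lower bound, split a Gaussian matrix as $[\Psi,G]$ with $n_0=\lceil\sqrt{MN}\rceil$. By (F2), $\|\Psi\|\le\psi:=\sqrt{n_0/M}+2$ with probability $1-o(1)$. We can therefore fix such a $\Psi$ for which (2) has conditional probability at least $1/2$.

Apply Theorem 2 to each rescaled decoder, with $C/(1-\zeta)$ in place of $C$, $r=\lceil s/2\rceil+1$ and $k=s-r\ge s/5$. Here
$$\delta\to0,\qquad n_0/\psi^2=(1-o(1))M,\qquad r\lfloor n/r\rfloor=(1-o(1))N.$$
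The inequality $B\ge B_0-1$ becomes
$$b^*\ge(1-o(1))\,\frac{1-3/r}{(1+\eta)C^2}\,\log_2\frac{\sqrt{s/M}}\epsilon-O_{C,\eta}(1).$$
The factor $1-3/r$ is at least $1/4$ and tends to $1$ as $s\to\infty$. Finally, let $\eta\to0$ slowly enough that both estimates remain valid and their additive constants stay below $\log\log(N/s)$. ∎

### E. Proof of Theorem 4

The hypotheses imply $m/M\to0$, so we may pass to Gaussian matrices as in Appendix A.

**(a) Lower bound.** Consider the matrices that satisfy (2) and share one rescaled decoder. Lemma 1 with $\eta=\epsilon$ gives a map $F$ with Lipschitz constant $L=C+o(1)$, floor $2\sqrt\epsilon$, and $F(0)=0$. For a matrix $X$ with columns $X_j$, put
$$\Lambda(X)=N^{-1/2}\sum_jF_j(X_j).$$
This function is $L$-Lipschitz in the Frobenius norm. Define
$$u=\frac{1-2\sqrt\epsilon}{(1+\zeta)L}-\frac3{\sqrt N}=\frac1C+o(1),\qquad\sigma=\sqrt{1-u^2}.$$

Let $\omega$ be uniform on the Frobenius unit sphere and $X=\sigma\sqrt N\omega$. The columns of $X$ are identically distributed, so $\mathbb E\Lambda(X)\le\mathbb E\|F(X_1)\|\le L$. By (F5), the variance is at most $2L^2$. Hence $E=\{\omega:\Lambda(\sigma\sqrt N\omega)\le3L\}$ has measure at least $1/2$.

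Let $\Phi$ be one of the matrices under consideration and $\omega'=\Phi/\|\Phi\|_F$. Recovery of one-sparse vectors and (2) give
$$\Lambda(\sqrt N\omega')\ge\sqrt N\,\frac{1-2\sqrt\epsilon}{1+\zeta}.$$
So $\|\omega'-\sigma\omega\|\ge u$ for every $\omega\in E$. Expanding the square gives $\langle\omega',\omega\rangle\le\sigma$. Thus $\omega'$ is at angle at least $\arcsin u$ from $E$.

The direction of a Gaussian matrix is uniform. By (F5) and a union bound over decoders,
$$2^B(1-u^2)^{(MN-1)/2}\ge1-o(1),$$
which is the lower bound.

**(b) Upper bound.** Fix $\sigma>0$ with $1+\sigma^2<C^2$, and define $\theta$ by $(1+\sigma^2)^{-1/2}=1/C+3\theta$. For $\Phi\in\mathcal R(\beta)$, let $\nu_\Phi$ be the law of $W_0=\Phi+\sigma Z$, where $Z$ has independent $\mathcal N(0,1/M)$ entries.

By (F2) and a union bound, with probability $1-o(1)$ all unit $v\in\Sigma_{2s}$ satisfy $\|Zv\|=1+o(1)$ and $\langle Zv,\Phi v\rangle=o(1)$. These estimates are uniform in $\Phi$. They give
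$$\frac{\langle W_0v,\Phi v\rangle}{\|W_0v\|}=\frac{\|\Phi v\|^2}{\sqrt{\|\Phi v\|^2+\sigma^2}}+o(1)\ge\frac1C+2\theta.$$
Let $E_\Phi$ be the set of $W_0$ for which this ratio is at least $1/C+2\theta$ and $1\le\|W_0v\|\le\beta+C$, for all such $v$. Then $\nu_\Phi(E_\Phi)=1-o(1)$.

Let $\nu$ be the law with independent $\mathcal N(0,(\beta^2+\sigma^2)/M)$ entries. Since $\|\Phi\|_F^2\le\beta^2N$,
$$\mathrm{KL}(\nu_\Phi\,\|\,\nu)\le R:=\tfrac12MN\ln(1+\beta^2/\sigma^2).$$
Data processing gives $\nu_\Phi(E_\Phi)\ln(1/\nu(E_\Phi))\le R+\ln2$. Hence $\nu(E_\Phi)\ge p$ for a common value $p=\mathrm e^{-(1+o(1))R}$.

Take a $\theta$-net of $\mathcal R(\beta)$ in $|\cdot|$, of size $\mathrm e^{O(MN)}$. With positive probability, $O(MN/p)$ independent samples from $\nu$ meet $E_\Phi$ for every net point $\Phi$. Every matrix in $\mathcal R(\beta)$ then satisfies (3) for one of these samples $W_0$.

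Store the index of that sample and apply Lemma 3 with $q=M$ and $\beta_0=\beta+C$. This adds $O(Nm/\epsilon^2)=o(MN)$ bits. Letting $\sigma^2\uparrow C^2-1$ proves the upper bound.

For Gaussian matrices, (a) applies directly. By (2), we may apply (b) with any fixed $\beta>1$ and any amplification constant in $(1,C)$. The two bounds meet in the limit. ∎

### F. Proof of Theorem 5

Choose $0<\theta\le1/4$ with $\sqrt{1+\theta}/(1-2\theta)\le C$, and put $\rho=\epsilon\sqrt\theta/2$. By (F3), $O(M)$ bits specify $\Phi_0=[\Psi,g_0]\in\mathcal R(\beta)$ with $\|g-g_0\|\le\theta$. Let $|z|_\circ$ be the maximum of $\langle z,w\rangle$ over unit vectors $w\in\Phi_0\Sigma_{2s}$.

**(a) One scale.** We claim that $\mathbb R^M$ can be colored with $\exp(O(\sqrt{Mm}))$ colors so that points of the same color satisfy
$$\|z-z'\|\le1\ \Longrightarrow\ |z-z'|_\circ\le\theta/2.\tag{10}$$
Rounding to the cubic grid of step $\theta/(8\sqrt M)$ moves a point by at most $\theta/16$. It therefore suffices to color the grid so that points of the same color at distance at most $2$ differ by at most $\theta/4$ in $|\cdot|_\circ$.

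A standard Gaussian vector $Z$ has $|Z|_\circ\le6\sqrt m$ with probability at least $1-\mathrm e^{-2}$, by (F2). It has $\|Z\|\ge\sqrt M/4$ with probability at least $3/4$. Let $B_R$ be the Euclidean ball of radius $R=\theta\sqrt{M/m}/192$. It follows that
$$\mathcal B=\{z\in B_R:\ |z|_\circ\le\theta/8\}$$
has at least half the volume of $B_R$.

Take a cubic torus whose side is a multiple of the grid step and lies in $(2R+4,\,2R+5]$. Sample a Poisson process of intensity $1/\operatorname{vol}(B_{R+2})$ on it, and extend it periodically. Call $z$ *captured* if $z+B_{R+2}$ contains exactly one point of the process and that point lies in $z+\mathcal B$. This has probability
$$p=\frac{\operatorname{vol}(\mathcal B)}{\mathrm e\operatorname{vol}(B_{R+2})}\ge\frac{\mathrm e^{-2M/R}}{2\mathrm e}=\exp(-O(\sqrt{Mm})).$$
Two captured points at distance at most $2$ use the same point of the process. Their difference therefore has seminorm at most $\theta/4$.

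The torus contains $\mathrm e^{O(M\log M)}$ grid points. With positive probability, $O(M\log M)/p$ independent processes capture them all. Color each grid point by the first process that captures it. This proves the claim.

**(b) All scales.** Store the color of $g/t$ for each $t\in\{1,\frac12,\frac14,\dots\}$ with $t\ge\rho$. This takes $O(\sqrt{Mm}\log(2/\epsilon))$ bits.

Suppose $\Phi=[\Psi,g]$ and $\Phi'=[\Psi,g']$ have the same stored data. Put $\Delta=g-g'$, so that $\|\Delta\|\le1$. For $x,x'\in\Sigma_s$ and $v=x-x'$,
$$\Phi x-\Phi'x'=\Phi v+x'_N\Delta.$$
If $\|\Delta\|\le\rho$, this vector has norm at least $\|v\|-\rho\|x'\|$.

Otherwise, choose a stored scale with $t/2<\|\Delta\|\le t$. By (10), $|\Delta|_\circ\le\theta\|\Delta\|$. The distance from $\Phi_0v$ to the line $\mathbb R\Delta$ is then at least $\sqrt{1-\theta^2}\,\|\Phi_0v\|\ge(1-\theta)\|v\|$. Since $\|\Phi v-\Phi_0v\|\le\theta\|v\|$, we obtain $\|\Phi x-\Phi'x'\|\ge(1-2\theta)\|v\|$.

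Matrices with the same stored data are therefore $(1/(1-2\theta),\rho)$-compatible. Lemma 1 with $\eta=\theta$ supplies a common $(C,\epsilon)$-stable decoder. ∎
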